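# Convective Brinkman–Forchheimer extended Darcy equations with general convex constraints: the exact range of unique solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convective Brinkman–Forchheimer extended Darcy (CBFeD) system
$$\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\gamma|u|^{q-1}u+\nabla p=g+\mathbf U,\qquad\nabla\cdot u=0,$$
on a torus of dimension $d\in\{2,3\}$, with $\mu,\alpha,\beta>0$, $\gamma\in\mathbb R$ and $r>q\ge1$. The feedback $\mathbf U$ keeps the deviation from a given state in a closed convex set $K$. Gautam, Kinra and Mohan proved unique solvability when $K$ is invariant under the Stokes resolvent and $r\ge3$, with $2\beta\mu>1$ if $d=r=3$.

We remove the invariance assumption. The initial value only has to be an $L^2$-limit of fields in $K\cap H^1\cap L^{r+1}$, and the reaction of the constraint is allowed to be a distribution. For $d=2$ the problem is always uniquely solvable. For $d=3$ it is uniquely solvable for all such sets and data **if and only if** one of the following holds:

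- $r>3$;
- $r=3$ and $4\beta\mu>1$;
- $r=3$, $4\beta\mu=1$, and either $\gamma\ge0$ or $q\le19/7$.

In every other case we construct a compact convex set for which the unforced problem has two solutions. For resolvent-invariant sets and $d=r=3$, we also prove existence when $36\beta\mu>1$, with uniqueness for $H^1$ initial values.

## 1. Introduction

A feedback given by the normal cone of a convex set forces a flow to respect a prescribed restriction. Before such a feedback can be used for stabilization, the closed-loop system must be shown to determine the motion. This article finds the coefficients of the CBFeD model for which this is so, whatever the convex restriction.

### 1.1. The model

Let $\mathbb T^d=(\mathbb R/\mathrm L\mathbb Z)^d$. In the system above, $u$ is the velocity of a fluid in a porous medium and $p$ is its pressure. The constants $\mu,\alpha,\beta$ are the Brinkman, Darcy and Forchheimer coefficients. The term containing $\gamma$ supplies energy when $\gamma<0$; see [15].

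Given a reference state $y_e$, we write $u=y+y_e$ and take $\mathbf U\in-\mathfrak Fy-\partial I_K(y)$. Here $\mathfrak F$ is a bounded linear operator and $I_K$ is the indicator function of $K$.

### 1.2. Literature survey

Barbu and Sritharan [2] used normal cone feedbacks for the Navier–Stokes equations. The result we improve is the main theorem of Gautam, Kinra and Mohan [7, Theorem 3.3]. It assumes that $0\in K$ and that
$$(I+\lambda A)^{-1}K\subset K\quad\text{for all }\lambda>0,\tag{1.1}$$
where $A$ is the Stokes operator. It gives a unique weak solution for $r\ge3$, with $2\beta\mu>1$ when $d=r=3$. The strong solutions in [6] also need a compatibility condition between $A$ and the subdifferential. Condition (1.1) excludes simple restrictions, such as requiring $y$ to vanish in a given ball.

For the unconstrained equation with $d=r=3$ and $\gamma=0$, Hajduk and Robinson [10] obtained global strong solutions when $4\beta\mu\ge1$. Uniqueness of weak solutions is proved in [8] for $2\beta\mu\ge1$, a condition also used in [13]. Hemivariational inequalities for the CBFeD system are treated in [12], and Navier–Stokes inequalities with velocity obstacles in [9]. We know of no earlier necessary and sufficient condition for the constrained problem.

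### 1.3. Difficulties and approaches

We approximate by the classical penalty and Galerkin methods [4, 14]. Three difficulties remain.

First, without (1.1) one cannot test with $Ay$, so the convective term has no $L^2$ bound. We test with $y'$ and estimate the work of the convective term by comparing Riemann sums on dyadic time scales. This device comes from Young's theory of integration [16].

Second, the number $4\beta\mu$ arises from completing a square, as in [10]. At $4\beta\mu=1$ this uses up the dissipation that would normally absorb the pumping term. We show that the completed square still controls a weight $|u|^{12/7}$ (Lemma A.2). This is the origin of the exponent $19/7$.

Third, the counterexample must work without a force. We let the constraint hold a sequence of unstable shear flows fixed for short times, and pass a perturbation from each scale to the next larger one. Instabilities and cascades that start at arbitrarily small scales are known sources of non-uniqueness for the Navier–Stokes equations [1, 5, 11]. We borrow that general idea but use no result of those papers.

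### 1.4. Novelties

Theorem 3.3 contains [7, Theorem 3.3]. It drops (1.1) and the condition $0\in K$, enlarges the range of coefficients, and improves the time integrability of $y'$ from $L^{(r+1)/r}$ to $L^2$ away from $t=0$. Theorem 3.4 shows that the new range is exact for general convex sets.

Theorem 3.5 goes below this range when (1.1) is kept. Without a constraint, it lowers the threshold of [10] for global strong solutions from $1/4$ to $1/36$. We do not decide whether uniqueness for all $L^2$ initial values extends beyond the range of Theorem 3.3 for sets satisfying (1.1).

### 1.5. Organization of the paper

Section 2 fixes notation and Section 3 states the solvability results. Sections 4–6 prove them. Section 7 applies them to stabilization. Appendix A contains the supporting inequalities and depends only on Sections 2 and 3.

## 2. Functional settings and operators

### 2.1. Function spaces

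Let $H$, $V$ and $\widetilde L^p$ be the closures of the smooth periodic divergence-free fields in $L^2$, $H^1$ and $L^p$. No zero mean condition is imposed. Put $X=V\cap\widetilde L^{r+1}$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle\cdot,\cdot\rangle$ for the pairing of $X'$ with $X$. Our conventions are $(\nabla w)_{ij}=\partial_jw_i$ and $(a\otimes w)_{ij}=a_iw_j$. Repeated indices are summed.

### 2.2. Linear operator

Let $A=-\Delta$ with $D(A)=V\cap H^2$. Let $\Pi_n$ truncate Fourier series to the modes with $\max_i|k_i|\le n$. It is an orthogonal projection of $H$ that commutes with $A$. For $v\in X$ we have $\|v-\Pi_nv\|\le Cn^{-1}\|v\|_V$. Moreover $\Pi_nv\to v$ in $X$, because cubic partial sums converge in $L^p$ for $1<p<\infty$ (see [10, Theorem 5.2]).

### 2.3. Nonlinear operators

For $u,v,w\in V$ put $b(u,v,w)=\int(u\cdot\nabla)v\cdot w=-b(u,w,v)$. Let $\mathcal N(u)=\beta|u|^{r-1}u+\gamma|u|^{q-1}u$, and define $F:X\to X'$ by
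$$\langle F(u),v\rangle=\mu(\nabla u,\nabla v)+b(u,u,v)+\alpha(u,v)+\int\mathcal N(u)\cdot v .$$
This operator maps $D(A)$ into $H$. For $\rho\ge0$ set
$$P(\rho)=\frac{\rho^2}{4\mu}-\beta\rho^{r-1}-\gamma\rho^{q-1},\qquad Q(\rho)=\beta(r-1)\rho^{r-1}+\gamma(q-1)\rho^{q-1}.$$
The function $Q$ is bounded below. For $v,w\in\mathbb R^d$, with $\hat v=v/|v|$ and $\hat0=0$,
$$w\cdot\mathcal N'(v)w=\Big(\frac{|v|^2}{4\mu}-P(|v|)\Big)|w|^2+Q(|v|)(\hat v\cdot w)^2\ge\Big(\frac\beta2|v|^{r-1}-C_0\Big)|w|^2.\tag{2.1}$$

Put $\Phi(u)=1+\|u\|_V^2+\|u\|_{r+1}^{r+1}$. If $r\ge3$ or $d=2$, then
$$\|u\|_4^4\le C(1+\|u\|^2)\Phi(u),\qquad\langle F(u),u-z\rangle\ge c\,\Phi(u)-C(1+\|u\|^2)\Phi(z).\tag{2.2}$$
The first bound is immediate for $r\ge3$ and is Ladyzhenskaya's inequality for $d=2$. The second follows from the first, from $|b(u,u,z)|\le\|u\|_4^2\|\nabla z\|$ and from Young's inequality.

Finally, Sobolev's inequality for $|u|^{(r+1)/2}$ gives
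$$\|u\|_{2r}^{r+1}\le C\int|u|^{r-1}|\nabla u|^2+C\Phi(u),\qquad u\in D(A).\tag{2.3}$$

## 3. Solvability results

**Hypothesis 3.1.** Either $d=2$, or $d=3$ and one of the following holds:

- (a) $r>3$;
- (b) $r=3$ and $4\beta\mu>1$;
- (c) $r=3$, $4\beta\mu=1$, and either $\gamma\ge0$ or $q\le19/7$.

For $d=3$ this says exactly that $P(\rho)\le C(1+\rho^{12/7})$ for all $\rho\ge0$.

### 3.1. Abstract formulation and weak solution

We call the data *admissible* if $y_e\in D(A)$, $\mathfrak F$ is a bounded linear operator on $H$, $f\in L^2(0,T;H)$, $K\subset H$ is closed and convex, and $y_0$ lies in the $H$-closure of $K\cap X$. The problem is
$$y'+F(y+y_e)-F(y_e)+\mathfrak Fy+\partial I_K(y)\ni f,\qquad y(0)=y_0.\tag{3.1}$$

**Definition 3.2.** A *weak solution* of (3.1) is a function
$$y\in C([0,T];H)\cap L^2(0,T;V)\cap L^{r+1}(0,T;\widetilde L^{r+1})$$
with values in $K$, with $y(0)=y_0$ and with $y'\in L^{(r+1)/r}(\tau,T;H)$ for all $\tau>0$, whose *reaction*
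$$\xi=f-y'-F(y+y_e)+F(y_e)-\mathfrak Fy$$
satisfies, for a.e. $t$,
$$\langle\xi(t),v-y(t)\rangle\le0\quad\text{for all }v\in K\cap X.\tag{3.2}$$

The condition on $y_0$ is clearly necessary for existence. The definition in [7] requires in addition that $\xi(t)\in H$. When this holds and $K\cap X$ is dense in $K$, (3.2) means $\xi(t)\in\partial I_K(y(t))$, and the two definitions agree. Allowing $\xi(t)\in X'$ accommodates reactions concentrated on a surface, such as wall friction.

**Theorem 3.3.** *Assume Hypothesis 3.1. For all admissible data, (3.1) has exactly one weak solution. There is a constant $C$, depending on the data, such that for $0<\tau<T$,*
$$\sup_{\tau\le t\le T}\Phi(y(t))+\int_\tau^T\|y'\|^2\,dt\le C\tau^{-2}.\tag{3.3}$$
*Moreover:*

1. *If $K$ satisfies (1.1), then $y\in L^2(\tau,T;D(A))$ and $\xi\in L^{(r+1)/r}(\tau,T;H)$.*
2. *If $K$ has an interior point in $H$, then $\xi\in L^2(\tau,T;H)$.*

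*In both cases every $y_0\in K$ is admissible, and $\xi(t)\in\partial I_K(y(t))$ for a.e. $t$.*

**Theorem 3.4.** *Suppose that Hypothesis 3.1 fails. Let $y_e=0$, $\mathfrak F=0$ and $f=0$. There exist a compact convex set $K\subset H$, containing $0$ and with $K\cap C^\infty$ dense in $K$, and a point $y_0\in K$, such that (3.1) has two distinct weak solutions on $[0,T]$ for every $T>0$. For both, $y'$, $Ay$ and $\xi$ belong to $L^\infty(\tau,T;H)$ for all $\tau>0$.*

Thus Hypothesis 3.1 is necessary and sufficient for unique solvability with all admissible data.

**Theorem 3.5.** *Let $d=r=3$ and $36\beta\mu>1$. For admissible data with $K$ satisfying (1.1), there is a weak solution that satisfies (3.3) and conclusion 1 of Theorem 3.3. If $y_0\in K\cap V$, it belongs to $L^\infty(0,T;V)\cap L^2(0,T;D(A))$ and is the only weak solution.*

## 4. Proof of Theorem 3.3

Put $g=f+F(y_e)$ and $\varphi_n(y)=\frac n2\operatorname{dist}(y,K)^2$. The function $\varphi_n$ is convex, and its gradient is Lipschitz and monotone on $H$. In $\Pi_nH$ we solve the ordinary differential equation
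$$y'+\Pi_n\big[F(u)+\mathfrak Fy+\nabla\varphi_n(y)\big]=\Pi_ng,\qquad u=y+y_e,\qquad y(0)=\Pi_ny_0.\tag{4.1}$$
We omit the index $n$ on $y$ and $u$ when estimating (4.1). All constants are independent of $n$.

Let $\mathcal E(v)=\Phi(v+y_e)+\varphi_n(v)\ge1$. For $v\in K\cap X$,
$$\varphi_n(\Pi_nv)\le Cn^{-1}\|v\|_V^2,\qquad\sup_n\mathcal E(\Pi_nv)<\infty.\tag{4.2}$$

**Step I: Energy estimates.** Test (4.1) with $y-v$, where $v\in\Pi_nH$. By (2.2) and the convexity of $\varphi_n$,
$$\frac12\frac d{dt}\|y-v\|^2+c\,\mathcal E(y)\le C(1+\|y\|^2)\mathcal E(v)+\|g-\mathfrak Fy\|\,\|y-v\|.$$
Take $v=\Pi_nv_0$ with a fixed $v_0\in K\cap X$. Gronwall's inequality and (2.2) show that $y$ exists on $[0,T]$ and that
$$\sup_{[0,T]}\|y\|+\int_0^T\big(\mathcal E(y)+\|u\|_4^4\big)\,dt\le C.\tag{4.3}$$

For general $v$, integrate from $s$ and use $\int_s^{s+h}\|g-\mathfrak Fy\|\,dt\le Ch^{1/2}$. Young's inequality gives
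$$\sup_{[s,s+h]}\|y-v\|^2\le2\|y(s)-v\|^2+Ch\,\mathcal E(v).\tag{4.4}$$

Now fix $s\in[0,T)$ and put
$$\mathcal E_0=\mathcal E(y(s)),\qquad N^2=\sup_{[s,T]}\mathcal E(y)+\int_s^T\|y'\|^2\,dt.$$
The number $N\ge1$ is finite for each $n$. Apart from the convective term, $F$ is the derivative of a functional that is comparable to $\Phi$ after adding a constant. Testing (4.1) with $y'$ therefore gives
$$N^2\le C\mathcal E_0+C\sup_{s\le t\le T}\Big|\int_s^tb(u,u,u')\Big|.\tag{4.5}$$

**Step II: Differences in time.** Extend $f$ by zero and let
$$\omega(\delta)=\sup_{0<h\le\delta}\|f(\cdot+h)-f\|_{L^2(\mathbb R;H)},\qquad E=\mathcal E_0+\omega(N^{-2})N.$$
Then $\omega(\delta)\to0$ as $\delta\to0$, and $1\le E\le CN^2$.

For $0<h\le N^{-2}$ with $h<T-s$, define on $[s,T-h]$
$$w_h=u(\cdot+h)-u,\qquad\bar u_h=\tfrac12\big(u(\cdot+h)+u\big),\qquad R_h=\nabla w_h-\frac{\bar u_h\otimes w_h}{2\mu},$$
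and $\mathcal D_h=\|R_h\|^2+\|w_h\|^2$. We have $\|w_h\|_{L^2(s,T-h;H)}\le hN$. By (4.4) with $v=y(s)$, also $\|w_h(s)\|^2\le Ch\mathcal E_0$.

Subtract (4.1) at the two times and test with $w_h$. The penalty term is nonnegative. Proposition A.3, the bound (4.3) and Gronwall's inequality yield
$$\sup_{[s,T-h]}\|w_h\|^2+\int_s^{T-h}\mathcal D_h\le C\big(h\mathcal E_0+\omega(h)\,hN\big)\le ChE.\tag{4.6}$$
By Lemma A.1,
$$\|w_h\|_6^2\le C\mathcal D_h,\qquad|(\bar u_h\cdot\nabla)w_h|\le3|\bar u_h||R_h|.\tag{4.7}$$

**Step III: The time derivative.** Fix $t\in(s,T]$ and set
$$\Gamma_h=b(\bar u_h,\bar u_h,w_h),\qquad J(h)=\frac1h\int_s^{t-h}\Gamma_h,$$
with $J(h)=0$ for $h\ge t-s$. Since $y\in H^1(0,T;\Pi_nH)$, we have $J(h)\to\int_s^tb(u,u,u')$ as $h\to0$.

We need two bounds for $h\le N^{-2}$. By (4.7), $|\Gamma_h|=|b(\bar u_h,w_h,\bar u_h)|\le3\|\bar u_h\|_4^2\|R_h\|$. Hence (4.3) and (4.6) give
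$$|J(h)|\le C(E/h)^{1/2}.\tag{4.8}$$
Using $\|w\|_3\le\|w\|^{1/2}\|w\|_6^{1/2}$ and $\|u\|_V\le N$, we also get
$$|\Gamma_h|\le\|\bar u_h\|_6\|\nabla\bar u_h\|\,\|w_h\|_3\le CN^{5/2}(hE)^{1/4}.\tag{4.9}$$

Next we compare $J(h)$ with $J(2h)$. Let $w_1,\bar u_1,\mathcal D_1$ denote the values of $w_h,\bar u_h,\mathcal D_h$ at a time $\sigma$, and $w_2,\bar u_2,\mathcal D_2$ their values at $\sigma+h$. Then $w_{2h}(\sigma)=w_1+w_2$ and $\bar u_{2h}(\sigma)=\bar u_1+w_2/2=\bar u_2-w_1/2$. Expanding gives
$$\begin{aligned}\Theta_h(\sigma)&:=\Gamma_h(\sigma)+\Gamma_h(\sigma+h)-\Gamma_{2h}(\sigma)\\&=b(\bar u_1,w_1,w_2)+\tfrac12\big[b(w_2,w_1,w_2)+b(w_1,\bar u_2,w_2)-b(w_2,\bar u_1,w_1)\big].\end{aligned}$$
By (4.7), the first term is at most $CN\mathcal D_1^{1/2}\|w_2\|_3$ in absolute value. The bracket is at most $CN(\|w_1\|_4+\|w_2\|_4)^2$. Interpolating between $L^2$ and $L^6$, we obtain
$$|\Theta_h|\le CN(\|w_1\|+\|w_2\|)^{1/2}(\mathcal D_1+\mathcal D_2)^{3/4}.$$
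Hölder's inequality in time, (4.6) and $E\le CN^2$ now give
$$\frac1h\int_s^{t-2h}|\Theta_h|\le\frac{CN}h(hN)^{1/2}(hE)^{3/4}\le CN^{5/2}(hE)^{1/4}.$$

If $2h\le t-s$, then
$$2h\big(J(h)-J(2h)\big)=\int_s^{t-2h}\Theta_h+\int_s^{s+h}\Gamma_h+\int_{t-2h}^{t-h}\Gamma_h.$$
If $2h>t-s$, then $J(2h)=0$, and $J(h)$ is either zero or bounded by (4.9). In all cases,
$$|J(h)-J(2h)|\le CN^{5/2}(hE)^{1/4}.\tag{4.10}$$

Let $0<\eta\le1$ and $h_0=\eta^4N^{-2}E^{-1}$. Sum (4.10) over $h=2^{-j}h_0$, $j\ge1$, and use (4.8) at $h_0$. This gives
$$\Big|\int_s^tb(u,u,u')\Big|\le C\eta N^2+C\eta^{-2}NE,$$
with $C$ independent of $\eta$, $s$ and $t$. Insert this in (4.5) and fix $\eta$ small. Then
$$N\le C\mathcal E_0+C\omega(N^{-2})N.$$
The last term is at most $N/2$ once $N$ exceeds a number that depends only on the data. Since $\mathcal E_0\ge1$, we conclude that $N\le C\mathcal E_0$.

By (4.3) we can choose $s\in(0,\tau)$ with $\mathcal E_0\le C/\tau$. Therefore
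$$\sup_{[\tau,T]}\mathcal E(y)+\int_\tau^T\|y'\|^2\,dt\le C\tau^{-2}.\tag{4.11}$$

**Step IV: Passage to the limit.** Write $y_n,u_n$ for the solution of (4.1). By (4.11), the Arzelà–Ascoli theorem and a diagonal argument, a subsequence satisfies
$$y_n\to y\ \text{in }C([\tau,T];H),\qquad y_n'\rightharpoonup y'\ \text{in }L^2(\tau,T;H)$$
for every $\tau>0$. The limit satisfies (3.3), and by (4.3) it lies in $L^2(0,T;V)\cap L^{r+1}(0,T;\widetilde L^{r+1})$. The bound on $\varphi_n(y_n)$ gives $y(t)\in K$.

For each $t>0$, $u_n(t)$ converges to $u(t)=y(t)+y_e$ weakly in $X$, and strongly in $L^4$ and $L^{q+1}$ by interpolation. Also $\mathcal N(u_n(t))\rightharpoonup\mathcal N(u(t))$ in $L^{(r+1)/r}$, because this sequence is bounded there and converges in measure. Hence, for $v\in K\cap X$,
$$\liminf_n\,\langle F(u_n(t)),y_n(t)-\Pi_nv\rangle\ge\langle F(u(t)),y(t)-v\rangle.$$
These pairings are uniformly bounded on $[\tau,T]$.

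Equation (4.1) and convexity give
$$\langle y_n'+F(u_n)+\mathfrak Fy_n-g,\;y_n-\Pi_nv\rangle\le\varphi_n(\Pi_nv).$$
Integrate over $[t_1,t_2]\subset(0,T]$ and apply (4.2) and Fatou's lemma. We get $\int_{t_1}^{t_2}\langle\xi,v-y\rangle\,dt\le0$. Since $K\cap X$ is separable in $X$, (3.2) follows.

Finally, (4.4) with $s=0$ yields $\|y(t)-v\|^2\le2\|y_0-v\|^2+C_vt$ for every $v\in K\cap X$. Letting $t\to0$ and then $v\to y_0$ shows that $y(t)\to y_0$ in $H$. Thus $y$ is a weak solution.

**Step V: Uniqueness.** Let $y_1,y_2$ be weak solutions and $w=y_1-y_2$. Use each solution as the test field in (3.2) for the other, and add. Proposition A.3 gives $\frac d{dt}\|w\|^2\le\kappa\|w\|^2$ a.e., where $\kappa\in L^1(0,T)$ by (2.2). Hence $\|w(t)\|\le C\|w(\tau)\|$ for $0<\tau<t$. Letting $\tau\to0$ gives $w=0$.

**Step VI: The reaction.** Assume (1.1) and put $S_\lambda=(I+\lambda A)^{-1}$. Since $S_\lambda v\to v$, the set $K\cap D(A)$ is dense in $K$. Since $S_\lambda$ is a contraction that preserves $K$, we have $\varphi_n(S_\lambda v)\le\varphi_n(v)$. Convexity then gives $(\nabla\varphi_n(v),v-S_\lambda v)\ge0$. Dividing by $\lambda$ and letting $\lambda\to0$, we obtain the classical inequality
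$$(\nabla\varphi_n(v),Av)\ge0,\qquad v\in D(A).\tag{4.12}$$

Return to (4.1) and test with $Ay$:
$$(F(u),Au)\le\|F(u)\|\,\|Ay_e\|+\|g-\mathfrak Fy-y'\|\,\|Ay\|.$$
Let $\mathcal J=\int|u|^{r-1}|\nabla u|^2$. On $[\tau,T]$ the bound (4.11), together with Agmon's inequality, (2.1) and (2.3), gives
$$\|(u\cdot\nabla)u\|\le C_\tau(1+\|Au\|)^{1/2},\quad(\mathcal N(u),Au)\ge\tfrac\beta2\mathcal J-C_\tau,\quad\|\mathcal N(u)\|\le C_\tau(1+\mathcal J)^{\frac r{r+1}}.$$
By Young's inequality and (2.3),
$$\|Au\|^2+\|u\|_{2r}^{r+1}\le C_\tau(1+\|f\|^2+\|y'\|^2).$$
So the limit $u$ lies in $L^2(\tau,T;D(A))\cap L^{r+1}(\tau,T;L^{2r})$. Consequently $F(u)$ and $\xi$ lie in $L^{(r+1)/r}(\tau,T;H)$.

Suppose instead that $K$ contains a closed ball of radius $\rho>0$. We may take its centre $v_0$ in $X$, and $K\cap X$ is dense in $K$. For $e\in X$ with $\|e\|\le1$, (3.2) and (3.3) give
$$\rho\langle\xi,e\rangle\le\langle\xi,y-v_0\rangle\le C_\tau(1+\|f\|+\|y'\|).$$
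Hence $\xi\in L^2(\tau,T;H)$. ∎

## 5. Proof of Theorem 3.4

Since Hypothesis 3.1 fails, we have $d=3$ and $r\le3$, and there is $m\in(12/7,2]$ with
$$P(\rho)\ge c\rho^m-C.\tag{5.1}$$
Fix $\sigma\in(6/7,m/2)$. Then $1<6-5\sigma<2\sigma$.

**Step I: An unstable shear flow.** Let $B_\rho$ be the ball of radius $\rho$ about the origin. Choose radial functions $\chi\in C_c^\infty(B_2)$ and $\psi\in C_c^\infty(B_1)$, with $\chi=1$ on $B_1$ and $\psi\not\equiv0$. With $\mathbf k=(0,0,1)$, put
$$Z=\tfrac12\operatorname{curl}(\chi\,\mathbf k\times x),\qquad Y=(\partial_2\psi,-\partial_1\psi,0).$$
Note that $Z=\mathbf k$ on $B_1$. For large $\lambda$, let $\ell=\lambda^{-\sigma}$ and $k=\lambda^2\ell$, and define the divergence-free fields
$$U=\lambda\cos(kx_3)\,Y(x/\ell),\qquad W=Z(x/\ell)+\frac\lambda{2\mu k}\sin(kx_3)\,Y(x/\ell).$$
As $\lambda\to\infty$ we have $\lambda\ell\to\infty$ and $k\ell\to\infty$. Therefore
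$$\nu:=\mu\|\nabla U\|^2\asymp\lambda^6\ell^5,\qquad\|U\|^2\asymp\lambda^2\ell^3,\qquad\delta:=\|W\|\asymp\ell^{3/2}.\tag{5.2}$$
Set $e=W/\delta$.

Reflection of vector fields in the plane $x_3=0$ fixes $U$ and reverses the sign of $W$. Hence
$$(U,e)=(\nabla U,\nabla e)=(F(aU),e)=0\qquad(a\in\mathbb R).\tag{5.3}$$
Uniformly for $0\le a\le3$ and $0\le\zeta\le\delta$,
$$(F(aU+\zeta e),U)=a\nu+O(\lambda^5\ell^4+\lambda^4\ell^3)=(a+o(1))\nu.\tag{5.4}$$

We claim that, for large $\lambda$, the function $G(\zeta)=-(F(U+\zeta e),e)$ satisfies
$$\ell^{-2}\zeta\le G(\zeta)\le C\lambda^2\zeta,\qquad0\le\zeta\le\delta.\tag{5.5}$$
To see this, apply identity (A.1) with $u_1=U+\varepsilon W$ and $u_2=U$, where $\varepsilon=\zeta/\delta\le1$. By (5.3), its left side is $-\zeta G(\zeta)$.

The definitions give $\nabla W=U\otimes\mathbf k/(2\mu)+O(\ell^{-1})$, $|U||W-\mathbf k|\le C/\ell$ and $U\cdot\mathbf k=0$. Thus, in the notation of (A.1), $|R|\le C\varepsilon/\ell$ and $|u_\vartheta\cdot W|\le C/\ell$. Since $r\le3$, we have $|P(\rho)|+|Q(\rho)|\le C(1+\rho^2)$. So all terms of (A.1) except the one containing $P$ are $O(\varepsilon^2\ell)$.

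On the support of $U$ we have $|W|\ge1$, and $\int|U|^m\ge c\lambda^{m-2}\|U\|^2\ge c\lambda^m\ell^3$. By (5.1),
$$\varepsilon^2\ell^3(c\lambda^m-C\ell^{-2})\le\zeta G(\zeta)\le C\varepsilon^2\ell^3\lambda^2.$$
This proves (5.5), because $m>2\sigma$.

**Step II: The convex set.** Take $\lambda_n=2^{2^n}$ for $n\ge n_0$, with $n_0$ large, and index the objects of Step I by $n$. For each $n$ choose three balls of radius $2^{1-n}$ in $\mathbb T^3$, so that all the balls are pairwise disjoint.

Centre $U_n$ and $e_n$ in the first ball. Put a translate $\widetilde U_n$ of $U_n$ in the second, and a translate $Z_n$ of $Z(2^nx)$ in the third. Let
$$M_n=\|Z_n\|^2\asymp8^{-n}\asymp(\log\lambda_n)^{-3},\qquad T_n=\frac{M_n}{4\nu_n}.$$
From (5.2) and $1<6-5\sigma<2\sigma$ we obtain
$$\|U_n\|^2+\delta_n^2=o(M_n),\quad\ell_n^2\log\lambda_n=o(T_n),\quad T_n\le\lambda_n^{-1},\quad T_{n+1}\le T_n/\lambda_n.\tag{5.6}$$

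Define
$$K_n=\big\{a_n(U_n+Z_n)+s_n(\widetilde U_n+Z_n)+\zeta_ne_n:\ 0\le a_n\le1,\ 0\le s_n\le3,\ 0\le\zeta_n\le\delta_n\big\},$$
$$K=\Big\{\sum_{n\ge n_0}y_n:\ y_n\in K_n,\ \ \zeta_{n+1}-\zeta_n\le\tfrac12\delta_{n+1}\ \text{ for all }n\ge n_0\Big\}.$$
On $K_n$ we have $\|y_n\|^2\le CM_n$. Hence $K$ is compact and convex, and it contains $0$. The partial sums of an element of $K$ are smooth and belong to $K$. Let $y_0$ be the element with $(a_n,s_n,\zeta_n)=(1,3,0)$ for all $n$.

We build solutions $y=\sum y_n$ block by block, and write $\xi_n=-y_n'-F(y_n)$. Since the supports are disjoint, $F$ is additive over blocks, and $\xi_n$ is orthogonal to $K_j$ for $j\ne n$.

**Step III: Motion of one block.**

*The interval $[0,T_n]$.* Keep $a_n=1$, and let $s_n$ solve
$$(\|U_n\|^2+M_n)\,s_n'=-(F(s_nU_n),U_n)-(F((1+s_n)Z_n),Z_n),\qquad s_n(0)=3.$$
The last pairing is $O(1)$. By (5.4) and (5.6), $M_ns_n'=-(s_n+o(1))\nu_n$. It follows that $2\le s_n\le3$ on $[0,T_n]$.

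For any Lipschitz function $\zeta_n$ with values in $[0,\delta_n]$, we then have
$$(\xi_n,\widetilde U_n+Z_n)=0,\qquad(\xi_n,U_n+Z_n)=(s_n-1+o(1))\nu_n>0,\qquad(\xi_n,e_n)=G_n(\zeta_n)-\zeta_n'.$$
Since $a_n$ is at its upper bound, every $v_n\in K_n$ with third coordinate $\zeta_n^v$ satisfies
$$(\xi_n,v_n-y_n)\le\big(G_n(\zeta_n)-\zeta_n'\big)(\zeta_n^v-\zeta_n).\tag{5.7}$$
The functions $\zeta_n$ on $[0,T_n]$ are chosen in Step IV.

*The interval $[T_n,\infty)$.* Continue $y_n$ as the unique locally Lipschitz solution of
$$y_n(t)\in K_n,\qquad(\xi_n,v_n-y_n)\le0\quad\text{for all }v_n\in K_n.\tag{5.8}$$
This is a three-dimensional inclusion governed by a normal cone plus a Lipschitz vector field, so it is uniquely solvable [4, Chapter III]. For a.e. $t$ we have $(\xi_n,y_n')=0$, and hence $\|y_n'\|\le\|F(y_n)\|$.

On $K_n$, Poincaré's inequality in the balls of radius $2\ell_n$ and (5.3) give
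$$\|y_n\|^2\le C\ell_n^2\|\nabla y_n\|^2+(a_n+s_n)^2M_n\le CT_n\|\nabla y_n\|^2.$$
Taking $v_n=0$ in (5.8), we obtain, for $t\ge T_n$,
$$\frac d{dt}\|y_n\|^2+c\big(T_n^{-1}\|y_n\|^2+\|\nabla y_n\|^2+\|y_n\|_{r+1}^{r+1}\big)\le0.\tag{5.9}$$

*Regularity of the sum.* The series $y=\sum y_n$ converges uniformly in $H$. On $K_n$ we have $\|\nabla y_n\|^2+\|y_n\|_{r+1}^{r+1}\le C\nu_n$. Together with (5.9), this gives
$$\int_0^\infty\big(\|\nabla y_n\|^2+\|y_n\|_{r+1}^{r+1}\big)\,dt\le C\nu_nT_n+CM_n\le CM_n.$$
So $y$ belongs to the three spaces in Definition 3.2.

The fields $U_n,\widetilde U_n,W_n,Z_n$ are orthogonal. Their $C^2$ norms are at most $\lambda_n^C$ and their $L^2$ norms are at least $\lambda_n^{-C}$. Hence $\|Ay_n\|+\|F(y_n)\|\le\lambda_n^C\|y_n\|$ on $K_n$. Given $\tau>0$, (5.6) and (5.9) show that, for large $n$ and a.e. $t\ge\tau$,
$$\|y_n'\|+\|Ay_n\|+\|\xi_n\|\le\lambda_n^Ce^{-c\tau\lambda_n}.$$
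Therefore $y'$, $Ay$ and $\xi=\sum\xi_n$ lie in $L^\infty(\tau,T;H)$. For $v=\sum v_n\in K$,
$$(\xi,v-y)=\sum_n(\xi_n,v_n-y_n).\tag{5.10}$$

**Step IV: Two solutions.**

*First solution.* Take $\zeta_n=0$ on $[0,T_n]$. By (5.3), the solution of (5.8) on the face $\{\zeta_n=0\}$ also solves (5.8) on $K_n$. So $\zeta_n=0$ for all times, and $y(t)\in K$. Since $G_n(0)=0$, every term of (5.10) is nonpositive. Thus $y$ is a weak solution.

*Second solution.* For each $n\ge n_0$ we define a stage $n$, made of two phases.

- *Contact.* Start from $\zeta_n=0$ and $\zeta_{n+1}=\delta_{n+1}/2$. Solve
$$\zeta_n'=\zeta_{n+1}'=\tfrac12\big(G_n(\zeta_n)+G_{n+1}(\zeta_{n+1})\big)$$
until $\zeta_{n+1}=\delta_{n+1}$. By (5.5), this takes time at most $2\ell_{n+1}^2$.
- *Growth.* Now $\zeta_n=\delta_{n+1}/2$. Solve $\zeta_n'=G_n(\zeta_n)$ until $\zeta_n=\delta_n/2$. This takes time at most $\ell_n^2\log(\delta_n/\delta_{n+1})\le C\ell_n^2\log\lambda_n$.

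Let $t_n$ be the sum of the durations of all stages $j\ge n$, and run stage $n$ on $[t_{n+1},t_n]$. Then $t_n\le C\ell_n^2\log\lambda_n$.

Put $\zeta_n=0$ before $t_{n+1}$. For $n=n_0$, prolong the growth phase until $\zeta_{n_0}=\delta_{n_0}$. Every $\zeta_n$ then reaches $\delta_n$ by the time $t_n+2\ell_n^2$, which is less than $T_n$ by (5.6). Keep it equal to $\delta_n$ from then until $T_n$.

We check that $\zeta_{n+1}-\zeta_n\le\delta_{n+1}/2$ at all times. Before $t_{n+1}$ we have $\zeta_{n+1}\le\delta_{n+1}/2$. During contact, equality holds. From the end of contact until $T_n$ we have $\zeta_n\ge\delta_{n+1}/2$. For $t\ge T_n$, (5.6) and (5.9) give
$$\zeta_{n+1}\le\|y_{n+1}\|\le Ce^{-c\lambda_n}\le\delta_{n+1}/2.$$
Thus $y(t)\in K$.

It remains to show that (5.10) is nonpositive. Blocks with $t>T_n$ are covered by (5.8). The right side of (5.7) vanishes while $\zeta_n$ rests at $0$ or is in its growth phase. It is nonpositive while $\zeta_n$ rests at $\delta_n$. For a pair of blocks in contact, the two right sides add up to
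$$\tfrac12\big(G_{n+1}(\zeta_{n+1})-G_n(\zeta_n)\big)\big(\zeta_{n+1}^v-\zeta_n^v-\tfrac12\delta_{n+1}\big).$$
The second bracket is nonpositive because $v\in K$. The first is nonnegative by (5.5), since
$$G_{n+1}(\zeta_{n+1})\ge\lambda_n^{4\sigma}\zeta_{n+1}\ge C\lambda_n^2\zeta_n\ge G_n(\zeta_n).$$

So $y$ is a weak solution with initial value $y_0$. It satisfies $\zeta_n(t_n)=\delta_n/2$ with $t_n\to0$, and therefore differs from the first solution on every interval $[0,T]$. ∎

## 6. Proof of Theorem 3.5

We use (4.1) again. Steps I, IV and VI of Section 4 need only (2.2) and (4.11), so existence follows once (4.11) is proved.

Let $D_1,D_2$ be as in Lemma A.4. The condition $36\beta\mu>1$ gives
$$\mu D_1+\beta D_2-\tfrac13\sqrt{D_1D_2}\ge2c(D_1+D_2)$$
for some $c>0$. Since $q<3$,
$$|\gamma(|u|^{q-1}u,Au)|\le q|\gamma|\int|u|^{q-1}|\nabla u|^2\le cD_2+C\|\nabla u\|^2.$$
By Lemma A.4, it follows that $(F(u),Au)\ge c(D_1+D_2)-C\Phi(u)$.

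Also $\|(u\cdot\nabla)u\|^2\le D_2$. With (2.3), this gives $\|F(u)\|\le\varepsilon(D_1+D_2)+C_\varepsilon\Phi(u)$ for every $\varepsilon>0$. Testing (4.1) with $Ay=Au-Ay_e$ and using (4.12), we obtain
$$\frac d{dt}\|\nabla y\|^2+c(D_1+D_2)\le C\big(\Phi(u)+\|f\|^2\big).$$
By (4.3), $\int_s^T(D_1+D_2)\,dt\le C\mathcal E_0$. Now (4.5) gives $N^2\le C\mathcal E_0+CN\mathcal E_0^{1/2}$. Hence $N^2\le C\mathcal E_0$, and (4.11) follows as before.

If $y_0\in K\cap V$, we may take $s=0$ by (4.2), since here $X=V$. The resulting solution lies in $L^\infty(0,T;V)\cap L^2(0,T;D(A))$. Write $u=y+y_e$ for it, and let $w$ be its difference from another weak solution. By (3.2) and (2.1),
$$\frac12\frac d{dt}\|w\|^2+\mu\|\nabla w\|^2\le\|\nabla u\|\,\|w\|_4^2+C\|w\|^2\le\mu\|\nabla w\|^2+C(1+\|\nabla u\|^4)\|w\|^2.$$
As in Step V of Section 4, $w=0$. ∎

## 7. Stability

Let $y_e\in D(A)$ be an equilibrium. The feedback $\mathbf U\in-\theta y-\partial I_K(y)$ leads to (3.1) with $f=0$ and $\mathfrak F=\theta I$. The following result removes (1.1) from [7, Theorem 5.1].

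**Theorem 7.1.** *Assume Hypothesis 3.1. Let $K\subset H$ be closed and convex with $0\in K$, and let $y_0$ lie in the $H$-closure of $K\cap X$. Put $\theta_0=\|y_e\|_\infty^2/(4\mu)+C_0-\alpha$, with $C_0$ from (2.1). For every $\theta>\theta_0$, the closed-loop system has a unique global weak solution. It remains in $K$ and satisfies*
$$\|y(t)\|\le e^{-(\theta-\theta_0)t}\|y_0\|,\qquad t\ge0.$$

*Proof.* Theorem 3.3 gives the solution on every interval $[0,T]$. Take $v=0$ in (3.2). Using (2.1) and
$$|b(y,y,y_e)|\le\mu\|\nabla y\|^2+\frac{\|y_e\|_\infty^2}{4\mu}\|y\|^2,$$
we get $\frac12\frac d{dt}\|y\|^2+(\theta-\theta_0)\|y\|^2\le0$. ∎

The threshold $\theta_0$ does not depend on $K$. The theorem covers, for example, $K=\{y\in H:|y(x)|\le\psi(x)\text{ a.e.}\}$ for any measurable $\psi:\mathbb T^d\to[0,\infty]$. If Hypothesis 3.1 fails, no gain $\theta\ge0$ gives uniqueness for all $K$: apply Theorem 3.4 with $\alpha+\theta$ in place of $\alpha$.

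## Appendix A. Supporting results

**Lemma A.1.** *Let $a,w\in V$ and $R=\nabla w-a\otimes w$. Then, almost everywhere,*
$$|a\cdot w|\le2|R|,\qquad|\nabla|w||\le3|R|,\qquad|(a\cdot\nabla)w|\le3|a||R|.$$
*In particular, $\|w\|_6^2\le C(\|R\|^2+\|w\|^2)$.*

*Proof.* Since $\nabla\cdot w=0$, we have $a\cdot w=-\operatorname{tr}R$. Moreover
$$\nabla|w|=R^{\top}\hat w+(a\cdot w)\hat w,\qquad(a\cdot\nabla)w=Ra+(a\cdot w)a.$$
The last assertion is Sobolev's inequality for $|w|$. ∎

**Lemma A.2.** *Let $d=3$. For every $\eta>0$ there is $C_\eta$ such that, for all $a,w\in V$,*
$$\int|a|^{12/7}|w|^2\le\eta\|\nabla w-a\otimes w\|^2+C_\eta(1+\|\nabla a\|^2)\|w\|^2.$$

*Proof.* By density and homogeneity, we may assume that $a$ and $w$ are smooth and $\|w\|=1$. Let $R=\nabla w-a\otimes w$. For $0<\varepsilon<1$ put
$$s=\varepsilon\big(\varepsilon^{-18/7}+|w|^2\big)^{7/9},\qquad\rho=s+|a|^2.$$
Below, $C$ is independent of $\varepsilon$. The definitions and Lemma A.1 give
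$$\rho\ge\varepsilon^{-1},\qquad\rho^{-9/14}|w|\le C_\varepsilon,\qquad|w||\nabla s|\le Cs|R|.$$

Define
$$\Xi_j=a_j\rho^{-1/7},\qquad\Psi_{ij}=\frac{\partial\Xi_j}{\partial a_i},\qquad\Lambda_j=a_i\Psi_{ij}-\Xi_j=-\tfrac27|a|^2\rho^{-8/7}a_j,$$
where the derivative is taken at fixed $s$. Then
$$|\Psi|\le C\rho^{-1/7},\qquad|\Lambda|\le\rho^{5/14},\qquad|w||\nabla\Psi|\le C_\varepsilon|\nabla a|+C\rho^{-1/7}|R|.$$
The chain rule gives
$$a_i\partial_k\Psi_{ij}=\partial_k\Lambda_j-\tfrac17a_j\rho^{-8/7}\partial_ks.$$

Call a term an *error* if its absolute value is at most
$$C_\varepsilon|\nabla a||R|+C\rho^{5/14}|w||R|+C\rho^{-1/7}|R|^2.$$
Integration by parts shows that $\int\partial_jw_i\,\partial_k(\Psi_{ij}w_k)=\int\partial_kw_i\,\partial_j(\Psi_{ij}w_k)$. Since $\nabla\cdot w=0$, this reads
$$\int w_k\big(\partial_jw_i\,\partial_k\Psi_{ij}-\partial_kw_i\,\partial_j\Psi_{ij}\big)=\int\Psi_{ij}\,\partial_kw_i\,\partial_jw_k.$$

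Insert $\partial_jw_i=a_iw_j+R_{ij}$. The integrand on the right is an error, because $|a\cdot w|\le2|R|$. Up to errors, the integrand on the left is $(w_jw_k-|w|^2\delta_{jk})\,a_i\partial_k\Psi_{ij}$. By the chain rule formula, this equals $(w_jw_k-|w|^2\delta_{jk})\,\partial_k\Lambda_j$ plus an error.

Integrating by parts once more,
$$\int(w_jw_k-|w|^2\delta_{jk})\,\partial_k\Lambda_j=-\int\Lambda\cdot\big((w\cdot\nabla)w-\nabla|w|^2\big).$$
Here $(w\cdot\nabla)w=|w|^2a+Rw$ and $|\nabla|w|^2|\le6|w||R|$. We conclude that
$$\int|a|^4\rho^{-8/7}|w|^2\le\int\Big(C_\varepsilon|\nabla a||R|+C\rho^{5/14}|w||R|+C\rho^{-1/7}|R|^2\Big).$$

Now $\rho^{6/7}\le2|a|^4\rho^{-8/7}+2s^{6/7}$ and $\rho^{5/14}=\rho^{3/7}\rho^{-1/14}$. Young's inequality and $\rho\ge\varepsilon^{-1}$ therefore give
$$\int\rho^{6/7}|w|^2\le C_\varepsilon\|\nabla a\|\,\|R\|+C\varepsilon^{1/7}\|R\|^2+C\int s^{6/7}|w|^2.$$
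Finally, $s^{6/7}\le C_\varepsilon+\varepsilon^{6/7}|w|^{4/3}$, and Lemma A.1 gives
$$\int|w|^{10/3}\le\|w\|^{4/3}\|w\|_6^2\le C(1+\|R\|^2).$$
Choose $\varepsilon$ small, apply Young's inequality to $C_\varepsilon\|\nabla a\|\|R\|$, and use $|a|^{12/7}\le\rho^{6/7}$. ∎

For $u_1,u_2\in X$ we now write
$$w=u_1-u_2,\qquad\bar u=\tfrac12(u_1+u_2),\qquad u_\vartheta=u_2+\vartheta w,\qquad R=\nabla w-\frac{\bar u\otimes w}{2\mu}.$$

**Proposition A.3.** *For all values of the coefficients,*
$$\begin{aligned}\langle F(u_1)-F(u_2),w\rangle={}&\mu\|R\|^2+\alpha\|w\|^2+\frac{\|w\|_4^4}{48\mu}\\&+\int_0^1\!\!\int\Big(Q(|u_\vartheta|)(\hat u_\vartheta\cdot w)^2-P(|u_\vartheta|)|w|^2\Big)\,dx\,d\vartheta.\end{aligned}\tag{A.1}$$
*Under Hypothesis 3.1,*
$$\langle F(u_1)-F(u_2),w\rangle\ge\frac\mu2\|R\|^2-C\Big(1+\sum_{i=1}^2\big(\|u_i\|_V^2+\|u_i\|_4^4\big)\Big)\|w\|^2.$$

*Proof.* The viscous and convective terms contribute
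$$\mu\|\nabla w\|^2-b(w,w,\bar u)=\mu\|R\|^2-\frac1{4\mu}\int|\bar u|^2|w|^2.$$
Combining this with (2.1) and $\int_0^1|u_\vartheta|^2d\vartheta=|\bar u|^2+|w|^2/12$ gives (A.1).

Since $Q$ is bounded below, only the term containing $P$ needs an estimate. For $d=3$, Hypothesis 3.1 gives
$$P(|u_\vartheta|)\le C+C|\bar u|^{12/7}+\frac{|w|^2}{48\mu},$$
and we apply Lemma A.2 with $a=\bar u/(2\mu)$.

For $d=2$ we have $P(\rho)\le C(1+\rho^2)$. Ladyzhenskaya's inequality for $|w|$ and Lemma A.1 give
$$\int|u_\vartheta|^2|w|^2\le C\|u_\vartheta\|_4^2\,\|w\|\,(\|R\|+\|w\|).$$
Young's inequality completes the proof. ∎

**Lemma A.4.** *Let $d=3$ and $u\in D(A)$. Put*
$$D_1=\|Au\|^2,\qquad D_2=(|u|^2u,Au)=\int\big(|u|^2|\nabla u|^2+2|(\nabla u)^{\top}u|^2\big).$$
*Then $|b(u,u,Au)|\le\frac13\sqrt{D_1D_2}$.*

*Proof.* By density we may take $u$ smooth. Write $G=\nabla u=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric. The matrix $M=S+i\Omega$ is Hermitian and trace-free, and $|M|=|G|$. Direct expansion gives
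$$\operatorname{tr}(G^2G^{\top})=\operatorname{tr}S^3-\operatorname{tr}(S\Omega^2)=\tfrac23\operatorname{tr}M^3+\tfrac13\operatorname{tr}G^3.$$

Integration by parts gives $b(u,u,Au)=\int\operatorname{tr}(G^2G^{\top})$. Also $\int\operatorname{tr}G^3=3\int\det G=0$, which is Betchov's identity [3]. Three real numbers with zero sum satisfy $|\sum x_i^3|\le6^{-1/2}(\sum x_i^2)^{3/2}$. Applying this to the eigenvalues of $M$, we obtain
$$|b(u,u,Au)|\le\frac2{3\sqrt6}\int|G|^3.$$

Since $\|\nabla|G|\|\le\|\nabla^2u\|=\sqrt{D_1}$, another integration by parts gives
$$\int|G|^3=-\int|G|\,u\cdot\Delta u-\int\nabla|G|\cdot G^{\top}u\le\sqrt{D_1}\big(\||u|G\|+\|G^{\top}u\|\big)\le\sqrt{\tfrac32D_1D_2}.$$
The product of the two constants is $1/3$. ∎

## References

1. D. Albritton, E. Brué and M. Colombo, Non-uniqueness of Leray solutions of the forced Navier–Stokes equations, *Ann. of Math.* 196 (2022).
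2. V. Barbu and S. S. Sritharan, Flow invariance preserving feedback controllers for the Navier–Stokes equation, *J. Math. Anal. Appl.* 255 (2001).
3. R. Betchov, An inequality concerning the production of vorticity in isotropic turbulence, *J. Fluid Mech.* 1 (1956).
4. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
5. M. P. Coiculescu and S. Palasek, Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data, arXiv:2503.14699.
6. S. Gautam, K. Kinra and M. T. Mohan, 2D and 3D convective Brinkman–Forchheimer equations perturbed by a subdifferential and applications to control problems, arXiv:2301.01527.
7. S. Gautam, K. Kinra and M. T. Mohan, Feedback stabilization of convective Brinkman–Forchheimer extended Darcy equations, arXiv:2311.13672.
8. S. Gautam and M. T. Mohan, On the convective Brinkman–Forchheimer equations, arXiv:2412.20940.
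9. M. Gokieli, N. Kenmochi and M. Niezgódka, Variational inequalities of Navier–Stokes type with time dependent constraints, arXiv:1612.07099.
10. K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman–Forchheimer equations, *J. Differential Equations* 263 (2017); arXiv:1612.02020.
11. T. Y. Hou, X. Qin, P. Song and W. Zhang, A viscous cascade construction of nonunique Leray–Hopf solutions to the unforced 3D Navier–Stokes equations, arXiv:2611.06117.
12. J. Jindal, S. Gautam and M. T. Mohan, A domain hemivariational inequality for 2D and 3D convective Brinkman–Forchheimer extended Darcy equations, arXiv:2603.28051.
13. K. Kinra and F. Cipriano, Optimal control problem associated with three-dimensional critical convective Brinkman–Forchheimer equations, arXiv:2601.15242.
14. J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, 1969.
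15. P. A. Markowich, E. S. Titi and S. Trabelsi, Continuous data assimilation for the three-dimensional Brinkman–Forchheimer-extended Darcy model, *Nonlinearity* 29 (2016).
16. L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* 67 (1936).
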